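# Polynomial-Time Agnostic Learning of Correlated Logistic Models with Unknown Label Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated logistic model (CorrLog) couples $m$ binary labels through a label graph. Inference is easy when this graph has small treewidth, but choosing the graph is hard: even without features, finding the maximum likelihood Markov network of treewidth $k\ge2$ is NP-hard. In this paper, we show that the choice can be avoided. For each fixed $k$, we give a deterministic polynomial-time algorithm whose log loss exceeds that of every CorrLog model $\Theta$ of treewidth at most $k$ by $\widetilde O((m+\|\Theta\|)\sqrt n)$, where $\|\Theta\|$ is the total size of the weights. This holds on every sequence of $n$ examples with features in the unit ball, for $n$ at least polylogarithmic in $m$. The learner is improper: it predicts with classifier chains that can be evaluated and sampled efficiently. When $\|\Theta\|=O(m)$, the excess log loss per label is $\widetilde O(1/\sqrt n)$, which is optimal up to logarithms if the feature dimension is unrestricted. Without features, $\widetilde O(m^2/\varepsilon^2)$ samples from an arbitrary distribution suffice to come within $\varepsilon$, in Kullback–Leibler divergence, of its best approximation by a binary Markov network of treewidth at most $k$. This extends the agnostic guarantee of the Chow–Liu algorithm, in improper form, from trees to every fixed treewidth.

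## I. Introduction

In multilabel classification (MLC), an instance carries several labels, and a good predictor has to account for the dependence among them. The correlated logistic model of Li, Xie, You, Bian and Tao [1] does so by adding pairwise label interactions to independent logistic regressions. The nonzero interactions form a label graph, which is not known in advance. Since the likelihood is intractable on general graphs, [1] trains by pseudo likelihood, encourages a sparse graph by an elastic net penalty, and predicts by loopy message passing. This procedure is not known to compete with the best model on a tractable graph. Three lines of work bear on that goal.

- *By fitting local conditional distributions.* Pseudo likelihood and nodewise regression need no inference during training. Their general guarantees, such as [2], assume a correctly specified model and use a number of samples exponential in the total interaction strength at a label. They also leave inference in the fitted model unsolved.

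- *By searching for a tractable graph.* Chow and Liu [3] find the maximum likelihood tree. For an arbitrary distribution, their method comes within $\varepsilon$ of the best tree with $\widetilde O(m^2/\varepsilon^2)$ samples (see [4]). The search is NP-hard for treewidth $k\ge2$ [5] and for polytrees [6]. Karger and Srebro [7] recover a fraction, depending on $k$, of the best likelihood gain over independence. The algorithms of [8], [9] assume that the data follow a model of small treewidth, exactly or approximately. Mixtures over structures are efficient for trees and for a known chordal skeleton [10]. With features, even the choice of a tree is delicate [11].

- *By using a convex free energy.* Variational methods replace the entropy by a weighted sum of local entropies [12]–[14], and the result can be used for both training and prediction [15]. With optimized weights, the bound of [12] is exact on every tree. Its weights are optimized using maximum spanning trees, and the corresponding step for $k\ge2$ is the NP-hard search above.

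### A. Agnostic Learning with an Unknown Label Graph

Real label distributions do not have small treewidth exactly. The relevant question is therefore the agnostic one: can a polynomial-time learner, on arbitrary data, predict as well as the best model of treewidth $k$? The hardness results apply to learners that must output such a model. To our knowledge, the question for general learners has not been answered for any $k\ge2$, with or without features.

### B. Motivation and Organization

The aims stated in [1] are to exploit label correlations, to remain computationally efficient, and to generalize when there are many labels.¹ For fixed $k$ and features in the unit ball, we meet these aims as follows:

1. One polynomial-time algorithm competes in log loss with all models of treewidth at most $k$, on arbitrary data, without a multiplicative approximation factor (Theorems 1 and 2). The models may have feature-dependent and higher-order interactions.
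2. The bound is linear in the size of the weights. For total weight $O(m)$, the excess loss per label depends on $m$ only through logarithms, and the rate is optimal up to logarithms in high feature dimension (Theorem 3).
3. Without features, no bound on the weights is needed (Corollary 1).

The algorithm predicts the labels one at a time from a concave free energy, and it learns the entropy weights together with the potentials. The central step, Lemma 2, bounds the regret against any model of treewidth $k$ by a function that is *linear in both its parameters and a 0–1 encoding of its graph*. Controlling polynomially many coefficients then handles all graphs at once.

Several ingredients are borrowed. Conditional entropy decompositions are due to Globerson and Jaakkola [13]. Forecasting so that a list of residuals stays small is the method of Blackwell [16] and of defensive forecasting [17]. Gopalan et al. [18] use such conditions to obtain guarantees for many losses simultaneously. Relaxed marginals appear in online learning in [19]. Finally, local consistency solves constraint problems of bounded treewidth without finding a decomposition [20], and our result is a statistical counterpart of that fact.

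Table I lists the notation. Section II defines the models, Section III gives the algorithm, and Section IV analyses it. Section V contains a toy example, Section VI gives applications, and Section VII concludes.

¹ We do not use the generalization bound of [1], which concerns the difference between test and training error. The proof of [1, Theorem 1] bounds the square of a sum of $m(m+1)/2$ norms by twice the sum of their squares, which is not valid in general.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $m,\ D,\ n,\ k$ | numbers of labels, features and examples; treewidth bound |
| $\mathcal C$ | nonempty sets of at most $k+1$ labels |
| $\mathcal F$ | pairs $f=(i,S)$, where $S$ is a set of at most $k$ labels other than $i$ |
| $\mathcal H_k$ | models of treewidth at most $k$ |
| $\mu_j$ | local marginals after the first $j$ labels are fixed |
| $g_C,\ r_f$ | moment residual and entropy residual |
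| $L$ | $(k+1)\log(2m)+\log n$ |

## II. Correlated Logistic Model

Instances satisfy $x\in\mathbb R^D$ and $\|x\|\le1$, and label vectors lie in $\{-1,1\}^m$. We write $\bar x=(x,1)$, so that $\|\bar x\|\le\sqrt2$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors for fixed $k$. For the algorithm and its upper bounds we assume

$$m\ge2,\qquad k\ge1,\qquad n\ge L^4. \tag{1}$$

Note that $|\mathcal C|\le|\mathcal F|\le m^{k+1}$ and $k+1\le L$. Running times count arithmetic operations on real numbers, including exponentials and logarithms.

### A. Models of Bounded Treewidth

CorrLog is the conditional distribution

$$p(y\mid x;\Theta)\propto\exp\Big\{\sum_i y_i\beta_i^Tx+\sum_{i<j}\alpha_{ij}y_iy_j\Big\}.$$

We treat a larger class. With $\chi_C(y)=\prod_{i\in C}y_i$, let

$$p(y\mid x;\Theta)=\frac{e^{s(x,y)}}{Z(x)},\qquad s(x,y)=\sum_{C\in\mathcal C}\chi_C(y)\,\theta_C^T\bar x,\qquad \|\Theta\|=\sum_{C\in\mathcal C}\|\theta_C\|. \tag{2}$$

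CorrLog is the case $\theta_{\{i\}}=(\beta_i,0)$ and $\theta_{\{i,j\}}=(0,\alpha_{ij})$, for which $\|\Theta\|=\sum_i\|\beta_i\|+\sum_{i<j}|\alpha_{ij}|$.

The *label graph* joins two labels if both belong to some $C$ with $\theta_C\ne0$. We use a standard characterization of treewidth. A graph has treewidth at most $k$ exactly when one can add edges and order the vertices so that the earlier neighbours $S_i$ of each vertex $i$ form a clique of size at most $k$. We call

$$\mathcal T=\{(i,S_i):1\le i\le m\}\subseteq\mathcal F$$

a *decomposition*. Every clique of the enlarged graph lies in $S_i\cup\{i\}$, where $i$ is its last vertex. The class $\mathcal H_k$ consists of the models (2) whose label graph has a decomposition. The learner knows neither the graph nor the vertex order.

### B. Local Marginals

A system of *local marginals* $\mu$ assigns a distribution $\mu_C$ on $\{-1,1\}^C$ to each $C\in\mathcal C$, consistently under marginalization. It need not come from a joint distribution. Nevertheless, $\mathbb E_\mu h$ is well defined for any function $h(z)$ of at most $k+1$ labels.

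For strictly positive systems $\mu,\nu$ and $f=(i,S)\in\mathcal F$, define

$$\ell_f^\mu(z)=-\log\mu(z_i\mid z_S),\qquad H_f(\mu)=\mathbb E_\mu\ell_f^\mu,\qquad K_f(\nu\|\mu)=\mathbb E_\nu[\ell_f^\mu-\ell_f^\nu].$$

Thus $H_f\in[0,\log2]$ is a conditional entropy, and $K_f\ge0$ is a conditional Kullback–Leibler (KL) divergence. The derivative of $H_f$ at $\mu$ in the direction $\nu-\mu$ is

$$r_f(\mu,\nu)=\mathbb E_\nu\ell_f^\mu-\mathbb E_\mu\ell_f^\mu=K_f(\nu\|\mu)+H_f(\nu)-H_f(\mu). \tag{3}$$

In particular, $H_f$ is concave.

The following lemma is the junction tree property (see [21]). It says that each decomposition turns local marginals into a joint distribution.

**Lemma 1.** *Let $\mathcal T$ be a decomposition. For strictly positive $\mu$, put $q_\mu(z)=\prod_i\mu(z_i\mid z_{S_i})$. Then $q_\mu$ is a distribution, and its marginal on each $S_i\cup\{i\}$ agrees with $\mu$. Moreover, for strictly positive $\nu$,*

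$$\sum_{f\in\mathcal T}r_f(\mu,\nu)=\mathrm{KL}(q_\nu\|q_\mu)+H(q_\nu)-H(q_\mu), \tag{4}$$

*where $H$ is the Shannon entropy.*

*Proof.* The product defines a Bayesian network. We argue by induction along the vertex order. A nonempty $S_i$ is a clique, so it lies in $S_{i'}\cup\{i'\}$ for an earlier vertex $i'$. Its marginal under $q_\mu$ therefore agrees with $\mu$. Multiplying by $\mu(z_i\mid z_{S_i})$ gives the claim for $S_i\cup\{i\}$.

Since $\sum_{f\in\mathcal T}\ell_f^\mu=-\log q_\mu$, the left side of (4) now equals $\mathbb E_{q_\nu}[-\log q_\mu]-H(q_\mu)$, which is the right side. ∎

To keep logarithms bounded, we smooth the marginals. Let $u$ be the uniform system. For a prefix $y_{1:j}=(y_1,\dots,y_j)$, define the polytope

$$\mathcal M(y_{1:j})=\Big\{\big(1-\tfrac1n\big)\nu+\tfrac1n u:\ \nu\text{ is a system of local marginals with }\nu(z_i=y_i)=1\text{ for all }i\le j\Big\}.$$

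These polytopes are nonempty and decrease with $j$, and $\mathcal M(y_{1:m})$ is a single point. All probabilities in their members are at least $2^{-k-1}/n\ge e^{-L}$. Hence, for members $\mu,\nu$,

$$0\le\ell_f^\mu\le L,\qquad |r_f(\mu,\nu)|\le L. \tag{5}$$

## III. Algorithms

### A. Joint Prediction by a Concave Free Energy

Given potentials $\vartheta_C\in\mathbb R^{D+1}$ and entropy weights $w_f\ge0$, consider the concave function

$$J(\mu)=\sum_{C\in\mathcal C}\vartheta_C^T\bar x\;\mathbb E_\mu\chi_C+\sum_{f\in\mathcal F}w_fH_f(\mu). \tag{6}$$

When the first $j$ labels are fixed, we compute an approximate maximizer $\mu_j\in\mathcal M(y_{1:j})$. Precisely, we require

$$\langle\nabla J(\mu_j),\nu-\mu_j\rangle\le\frac1{mn}\qquad\text{for all }\nu\in\mathcal M(y_{1:j}). \tag{7}$$

An exact maximizer satisfies (7), and the proof of Theorem 1 gives an efficient deterministic method. The next label is predicted by its marginal under $\mu_j$. This defines

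$$\widehat p(y\mid x)=\prod_{j=1}^m\mu_{j-1}(z_j=y_j). \tag{8}$$

Because $\mu_{j-1}$ depends on $y$ only through $y_{1:j-1}$, this is a normalized distribution. It is a probabilistic classifier chain in the sense of [22], with the fixed label order $1,\dots,m$.

### B. Learning the Potentials and the Entropy Weights

An example produces a path $\mu_0,\dots,\mu_m$. We measure it by the entropy residuals $r_f(\mu_{j-1},\mu_j)$ and the moment residuals

$$g_C=(\mathbb E_{\mu_m}\chi_C-\mathbb E_{\mu_0}\chi_C)\,\bar x,\qquad \|g_C\|\le2\sqrt2. \tag{9}$$

If the $\mu_j$ were the smoothed true conditional marginals, they would form a martingale, and all residuals would have mean zero. Algorithm 1 adjusts (6) so that the residuals do not accumulate.

> **Algorithm 1: Learning CorrLog without Selecting a Label Graph**
>
> **Input:** $k$ and $n$. Set $\eta=\frac14\sqrt{L/n}$ and $\lambda=1/(L\sqrt n)$.
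>
> **Initialize:** $V_C=0\in\mathbb R^{D+1}$ for $C\in\mathcal C$, and $W_f^0=W_f^1=1$ for $f\in\mathcal F$.
>
> **For** rounds $l=1,\dots,n$, with example $(x,y)=(x^{(l)},y^{(l)})$:
>
> 1. Set $\vartheta_C=\eta\sinh(\eta\|V_C\|)\,V_C/\|V_C\|$, with $\vartheta_C=0$ if $V_C=0$.
> 2. For $j=0,\dots,m$:
>    - (a) Compute $\mu_j\in\mathcal M(y_{1:j})$ satisfying (7), using $w_f=\lambda W_f^{\,j\bmod2}$.
>    - (b) If $j\ge1$, multiply each $W_f^{\,(j-1)\bmod2}$ by $1+\lambda r_f(\mu_{j-1},\mu_j)$.
> 3. Add $g_C$ to $V_C$ for each $C$.
>
> **Output:** the chains $\widehat p_1,\dots,\widehat p_n$ and their mixture $\bar p=\frac1n\sum_l\widehat p_l$.

For any pair $(x,y)$, the value $\widehat p_l(y\mid x)$ is defined by running steps 1 and 2 from the state at the start of round $l$ and applying (8). The distribution $\widehat p_l$ thus depends only on the first $l-1$ examples. By (5), $|\lambda r_f|\le1/\sqrt n\le1/2$, so all weights stay positive.

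**Remark 1.** The weights $w_f$ need not describe a graph or a mixture of graphs, and the maximum of (6) need not bound any log partition function. This is why no search over graphs is required.

**Remark 2.** Step 2(b) is the Prod update of [23]. The residual for $\mu_{j-1}$ becomes available only after $\mu_j$ has been computed. We handle this delay by alternating between two copies of the weights, as in [24].

## IV. Generalization Analysis

The analysis has two steps. We first bound the regret on an arbitrary sequence. We then derive a generalization bound for independent examples and show that its rate is nearly optimal.

### A. The Regret of Algorithm 1

The first lemma holds for any path of local marginals, however it was chosen.

**Lemma 2.** *Let $\Theta\in\mathcal H_k$ have decomposition $\mathcal T$. For any example $(x,y)$ and any $\mu_j\in\mathcal M(y_{1:j})$, $0\le j\le m$, the quantities (8) and (9) satisfy*

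$$\log\frac{p(y\mid x;\Theta)}{\widehat p(y\mid x)}\le\sum_{C\in\mathcal C}\theta_C^Tg_C+\sum_{f\in\mathcal T}\sum_{j=1}^m r_f(\mu_{j-1},\mu_j)+\frac{\sqrt2\|\Theta\|+mL}{n}. \tag{10}$$

*Proof.* Let $q_j=q_{\mu_j}$ be the distributions of Lemma 1. Put $\xi=1/(2n)$ and $\pi_j=\mu_{j-1}(z_j=y_j)\ge\xi$. The event $z_j=y_j$ has probability $1-\xi$ under $q_j$ and probability $\pi_j$ under $q_{j-1}$. By the data processing inequality,

$$\begin{aligned}\mathrm{KL}(q_j\|q_{j-1})&\ge(1-\xi)\log\frac{1-\xi}{\pi_j}+\xi\log\frac{\xi}{1-\pi_j}\\&\ge\log\frac1{\pi_j}-\xi\Big(1+2\log\frac1\xi\Big)\ \ge\ \log\frac1{\pi_j}-\frac Ln.\end{aligned}$$

The middle step uses $(1-\xi)\log(1-\xi)\ge-\xi$ and $\pi_j\ge\xi$. Now sum (4) along the path. The entropies telescope and $H(q_m)\ge0$, so

$$\sum_{f\in\mathcal T}\sum_{j=1}^m r_f(\mu_{j-1},\mu_j)\ge-\log\widehat p(y\mid x)-H(q_0)-\frac{mL}n. \tag{11}$$

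Each $C$ with $\theta_C\ne0$ is a clique, so Lemma 1 gives $\mathbb E_{\mu_0}\chi_C=\mathbb E_{q_0}\chi_C$. Also $\mathbb E_{\mu_m}\chi_C=(1-1/n)\chi_C(y)$ and $|s(x,y)|\le\sqrt2\|\Theta\|$. Therefore

$$\sum_C\theta_C^Tg_C\ge s(x,y)-\mathbb E_{q_0}s(x,z)-\frac{\sqrt2\|\Theta\|}n. \tag{12}$$

Finally, $\mathrm{KL}(q_0\|p(\cdot\mid x;\Theta))\ge0$ means that $\mathbb E_{q_0}s(x,z)+H(q_0)\le\log Z(x)$. Adding (11) and (12) and using this inequality proves (10). ∎

The residuals in (10) do not depend on $\Theta$ or on its graph. The graph only selects which $m$ of the entropy residual sums are added. To control all residuals together, we use

$$\Phi=\sum_{C\in\mathcal C}\cosh(\eta\|V_C\|)+\sum_{f\in\mathcal F}(W_f^0+W_f^1).$$

The hyperbolic cosine of a norm is the potential used by Pinelis [25] for vector martingales.

**Lemma 3.** *On any sequence of examples, $\Phi\le\frac12e^{3L/2}$ at the end of every round. At all times, $\sum_f(W_f^0+W_f^1)\le e^{3L/2}$.*

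*Proof.* Consider round $l$, and let $\Phi_{l-1}$ be the potential at its start. The weights updated at step $j$ are those used to compute $\mu_{j-1}$, and they have not changed since. The update therefore changes $\sum_f(W_f^0+W_f^1)$ by $\Delta_j=\sum_fw_fr_f(\mu_{j-1},\mu_j)$, where $w$ is the weight vector used for $\mu_{j-1}$. Since $\mu_j\in\mathcal M(y_{1:j-1})$, condition (7) gives

$$\Delta_j+\sum_C\vartheta_C^T\bar x\,(\mathbb E_{\mu_j}\chi_C-\mathbb E_{\mu_{j-1}}\chi_C)\le\frac1{mn}. \tag{13}$$

The Hessian of $\psi(v)=\cosh\|v\|$ has eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, both at most $\psi(v)$. Also $\psi(v+a)\le e^{\|a\|}\psi(v)$. Taylor's theorem then yields

$$\psi(v+a)\le\psi(v)+\nabla\psi(v)^Ta+\|a\|^2\psi(v)\qquad\text{for }\|a\|\le\tfrac12.$$

Apply this with $v=\eta V_C$ and $a=\eta g_C$. We have $\|a\|^2\le8\eta^2=L/(2n)\le1/4$, and the linear term is $\vartheta_C^Tg_C$. Summing (13) over $j$ shows that $\sum_j\Delta_j+\sum_C\vartheta_C^Tg_C\le1/n$. Hence

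$$\Phi_l\le\Big(1+\frac L{2n}\Big)\Phi_{l-1}+\frac1n.$$

Since $\Phi_0\le3m^{k+1}$ and $e^L=(2m)^{k+1}n$, it follows for $l\le n$ that

$$\Phi_l\le e^{L/2}(3m^{k+1}+1)\le\tfrac12e^{3L/2}.$$

For the second claim, sum (13) over an initial part of a round. As $\sum_C\|\vartheta_C\|\le\eta\Phi_{l-1}$, the total weight has grown by at most $1/n+2\sqrt2\,\eta\Phi_{l-1}\le1/n+\Phi_{l-1}/2$. It is thus at most $\frac34e^{3L/2}+1/n\le e^{3L/2}$. ∎

Let $R_f$ be the sum of $r_f(\mu_{j-1},\mu_j)$ over all rounds and all $1\le j\le m$. Although this sum has $mn$ terms, the next lemma bounds it with only a logarithmic dependence on $m$.

**Lemma 4.** *After $n$ rounds, for all $C\in\mathcal C$ and $f\in\mathcal F$,*

$$\|V_C\|\le6\sqrt{Ln},\qquad R_f\le7L^2\sqrt n.$$

*Proof.* Lemma 3 gives $\frac12e^{\eta\|V_C\|}\le\Phi\le\frac12e^{3L/2}$, which is the first bound.

For the second, let $R=\max_fR_f$, which we may assume is nonnegative. Below, $\sum_{l,j}$ runs over all rounds and steps. In (3), the entropy terms telescope within each round to a number of absolute value at most $\log2$. Consequently,

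$$\sum_{l,j}K_f(\mu_j\|\mu_{j-1})\le R+n\qquad\text{for every }f\in\mathcal F. \tag{14}$$

Fix $f=(i,S)$ and let $C=S\cup\{i\}$. By (5) and Pinsker's inequality,

$$r_f(\mu_{j-1},\mu_j)^2\le\frac{L^2}2\,\mathrm{KL}\big((\mu_j)_C\,\|\,(\mu_{j-1})_C\big).$$

For a fixed ordering of $C$, the chain rule writes this divergence as a sum of at most $k+1\le L$ terms $K_{f'}(\mu_j\|\mu_{j-1})$ with $f'\in\mathcal F$. Thus (14) gives

$$\sum_{l,j}r_f(\mu_{j-1},\mu_j)^2\le\frac{L^3}2(R+n).$$

Using Lemma 3 and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain

$$3L\ge\log(W_f^0W_f^1)\ge\lambda R_f-\frac{\lambda^2L^3}2(R+n).$$

Choose $f$ with $R_f=R$ and divide by $\lambda$. By (1), $\lambda L^3=L^2/\sqrt n\le1$, so

$$R\le3L^2\sqrt n+\tfrac12R+\tfrac12L^2\sqrt n.$$

Rearranging completes the proof. ∎

Combining these lemmas gives the main result.

**Theorem 1.** *Assume (1). For every sequence of $n$ examples with $\|x^{(l)}\|\le1$, and simultaneously for all $\Theta\in\mathcal H_k$,*

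$$\sum_{l=1}^n\log\frac1{\widehat p_l(y^{(l)}\mid x^{(l)})}\le\sum_{l=1}^n\log\frac1{p(y^{(l)}\mid x^{(l)};\Theta)}+\big(7\sqrt L\,\|\Theta\|+8L^2m\big)\sqrt n. \tag{15}$$

*Algorithm 1 is deterministic and runs in time $m^{O(k)}n^{O(1)}(D+1)$. Each $\widehat p_l$, and the mixture $\bar p$, can be evaluated and sampled within the same bound.*

*Proof.* Sum (10) over the rounds. The regret is at most

$$\sum_C\theta_C^TV_C+\sum_{f\in\mathcal T}R_f+\sqrt2\|\Theta\|+mL.$$

Since $|\mathcal T|=m$, Lemma 4 gives (15).

It remains to solve (7) efficiently. Suppose a concave function on a polytope has second derivative at least $-\Gamma$ along every segment parametrized by $[0,1]$. The Frank–Wolfe method then finds a point at which the left side of (7) is at most $\delta$ for all $\nu$, using $O(1+\Gamma/\delta)$ approximate linear optimizations [26, Theorem 2].

Our polytopes have explicit descriptions of size polynomial in $e^L=(2m)^{k+1}n$. For $f=(i,S)$ and $C=S\cup\{i\}$, the second derivative of $H_f$ at $\mu$ along a segment from $\nu$ to $\nu'$ is at least

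$$-\sum_z\frac{(\nu'_C(z)-\nu_C(z))^2}{\mu_C(z)}\ge-2e^L.$$

By Lemma 3 we may take $\Gamma=2e^{5L/2}$. With $\delta=1/(mn)$, step 2(a) therefore solves $m^{O(k)}n^{O(1)}$ linear programs, whose objectives can be rounded to $O(L)$ bits. The operations involving features cost $O(m^{k+1}(D+1))$ per round.

To evaluate $\widehat p_l$, run one round from its stored state. To sample from it, do the same while drawing each label from its predicted marginal. The mixture is evaluated by averaging, and sampled by first choosing $l$ uniformly. ∎

### B. Generalization Bound

Let $P$ be any distribution of $(x,y)$ with $\|x\|\le1$. For a conditional distribution $q$, define

$$\mathcal R(q)=\mathbb E_x\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).$$

This is the expected log loss of $q$ minus the smallest possible expected log loss. We write $\mathcal R(\Theta)$ for the risk of the model (2).

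**Theorem 2.** *Assume (1), and let the examples be drawn independently from $P$. For any fixed $\Theta\in\mathcal H_k$, with probability at least $1-\delta$,*

$$\mathcal R(\bar p)\le\mathcal R(\Theta)+\frac{7\sqrt L\,\|\Theta\|+8L^2m}{\sqrt n}+\big(3\|\Theta\|+Lm\big)\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{16}$$

*Proof.* Let $X_l=\log p(y^{(l)}\mid x^{(l)};\Theta)-\log\widehat p_l(y^{(l)}\mid x^{(l)})$. Given the earlier examples, its mean is $\mathcal R(\widehat p_l)-\mathcal R(\Theta)$. We have $\widehat p_l\ge(2n)^{-m}$ and $p(\cdot\mid x;\Theta)\ge2^{-m}e^{-2\sqrt2\|\Theta\|}$. Hence $X_l$ lies in a fixed interval of length at most $3\|\Theta\|+Lm$.

The Azuma–Hoeffding inequality and Theorem 1 bound $\frac1n\sum_l\mathcal R(\widehat p_l)$ by the right side of (16), with probability at least $1-\delta$. By convexity, $\mathcal R(\bar p)\le\frac1n\sum_l\mathcal R(\widehat p_l)$. ∎

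**Remark 3.** If $\|\Theta\|\le Bm$, the excess log loss per label is $\widetilde O((1+B)/\sqrt n)$. A fixed accuracy per label thus requires only polylogarithmically many examples in $m$. No assumption is made on the degrees of the graph or on the decay of correlations, and the algorithm does not need to know $B$.

A standard testing argument shows that this rate is necessary even for independent logistic regressions.

**Theorem 3.** *Let $1\le B\le\sqrt n$ and $D\ge2B\sqrt n$. For every learner that outputs a conditional distribution $q$ from $n$ examples, there is a distribution $P$, following CorrLog with $\alpha=0$ and all $\|\beta_i\|\le B$, such that*

$$\mathbb E\,\mathcal R(q)\ge\frac{Bm}{32\sqrt n}.$$

*Proof.* Put $d=\lfloor2B\sqrt n\rfloor$ and $\tau=\frac12\sqrt{d/n}$, so that $B/(4\sqrt n)\le\tau^2\le1/2$. Let $x$ be uniform on the unit vectors $e_1,\dots,e_d$. Let $\beta_i=\tau\sum_a\sigma_{ia}e_a$, with independent uniform signs $\sigma_{ia}$. Then $\|\beta_i\|\le B$.

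By the chain rule, $\mathcal R(q)$ is the sum over $i$ of the expected divergence of $q(y_i\mid x,y_{1:i-1})$ from $P(y_i\mid x)$. Fix $i$, the test instance $x=e_a$, and all signs other than $\sigma_{ia}$. The law of the test prefix $y_{1:i-1}$ does not depend on $\sigma_{ia}$. The two possible laws of the training set have KL divergence $(2n/d)\,\tau\tanh\tau\le1/2$, and hence total variation distance at most $1/2$.

The two candidate probabilities of $y_i=1$ are $p_\pm=(1\pm\tanh\tau)/2$. For any predicted probability $\pi$, Pinsker's inequality shows that the two divergences sum to at least

$$2(p_+-\pi)^2+2(p_--\pi)^2\ge\tanh^2\tau.$$

Averaging over $\sigma_{ia}$, label $i$ therefore contributes at least $\frac14\tanh^2\tau\ge\tau^2/8\ge B/(32\sqrt n)$. Sum over $i$, and choose signs for which the risk is at least its average. ∎

**Remark 4.** For fixed $k$ and unrestricted feature dimension, Theorems 2 and 3 agree up to logarithms. In this regime, efficiently competing with all label graphs of treewidth $k$ takes essentially no more data than learning $m$ independent logistic regressions.

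## V. Toy Example

A two-label example shows what the entropy residuals detect. We ignore smoothing and features. Let both labels be unbiased, with $\mathbb E\,y_1y_2=\rho$ and $|\rho|<1$. Suppose that $\mu_0$ is the true joint distribution, but the predictor conditions incorrectly: after seeing $y_1$, it gives $y_2$ the mean $\sigma y_1$, where $|\sigma|<1$ and $\sigma\ne\rho$.

All moment residuals have mean zero, so moment matching does not reveal the error. Now take $f=(2,\{1\})$. Up to an additive constant, $\ell_f^{\mu_0}(z)=-z_1z_2\operatorname{artanh}\rho$, and the same holds for $\mu_1$ with $\sigma$ in place of $\rho$. Therefore

$$\mathbb E\big[r_f(\mu_0,\mu_1)+r_f(\mu_1,\mu_2)\big]=(\rho-\sigma)(\operatorname{artanh}\rho-\operatorname{artanh}\sigma)>0.$$

This is the symmetrized KL divergence between the true and predicted conditional laws of $y_2$, so it dominates the excess log loss. Lemma 2 extends this observation to any number of labels and to graphs unrelated to the order of the chain.

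## VI. Applications

### A. Markov Networks without Features

A binary Markov network of treewidth at most $k$ is a distribution on $\{-1,1\}^m$ proportional to a product of nonnegative functions on the cliques of such a graph. Let $\mathcal Q_k$ be the set of these networks. It allows hard constraints and arbitrarily strong interactions, and it contains all polytrees of in-degree at most $k$.

**Corollary 1.** *Fix $k$, and let $\varepsilon,\delta\in(0,1)$. Given $n=\widetilde O(m^2\varepsilon^{-2}\log(2/\delta))$ independent samples from any distribution $P$ on $\{-1,1\}^m$, Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, returns $\bar p$ with*

$$\mathrm{KL}(P\|\bar p)\le\inf_{Q\in\mathcal Q_k}\mathrm{KL}(P\|Q)+\varepsilon.$$

*The distribution $\bar p$ can be evaluated and sampled in polynomial time, but it need not belong to $\mathcal Q_k$.*

*Proof.* Take $x=0$, and choose $Q$ within $\varepsilon/2$ of the infimum. Summing out the labels in the reverse order of a decomposition gives $Q(y)=\prod_iQ(y_i\mid y_{S_i})$. Replace each factor by

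$$\frac n{n+1}\,Q(y_i\mid y_{S_i})+\frac1{2(n+1)}.$$

This raises the divergence from $P$ by at most $m/n$. The logarithm of each new factor depends on at most $k+1$ labels and is bounded in absolute value by $\log(2n+2)$. By Parseval's identity and the Cauchy–Schwarz inequality, its coefficients in the basis $\chi_C$ have absolute sum at most $2^{(k+1)/2}\log(2n+2)$.

The new network is therefore a member $\Theta$ of $\mathcal H_k$ with $\|\Theta\|\le2^{(k+1)/2}m\log(2n+2)$. Apply Theorem 2. ∎

### B. Multilabel Classification

**Corollary 2.** *Fix $k$. Suppose that the labels follow a model $\Theta\in\mathcal H_k$ with unknown graph, and that the features have any distribution on the unit ball. With probability at least $1-\delta$, one can learn randomized predictors within $\varepsilon$ of the Bayes risk for the 0–1 loss on the whole label vector and for the normalized Hamming loss. The sample size, training time and prediction time are polynomial in $m$, $D$, $\|\Theta\|$, $1/\varepsilon$ and $\log(1/\delta)$.*

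*Proof.* Here $\mathcal R(\Theta)=0$, so Theorem 2 gives $\mathcal R(\bar p)\le\varepsilon^2/8$ with polynomially many examples. By Pinsker's and Jensen's inequalities,

$$\mathbb E_x\|P(\cdot\mid x)-\bar p(\cdot\mid x)\|_1\le\varepsilon/2.$$

Given $x$, draw $M=\lceil4/\varepsilon^2\rceil$ label vectors from $\bar p(\cdot\mid x)$.

For the 0–1 loss, return the draw with the largest value of $\bar p$. Its expected shortfall from the largest value over all label vectors is at most $\max_{0\le a\le1}a(1-a)^M\le1/M$. The excess risk is thus at most $\varepsilon/2+1/M$.

For the Hamming loss, take a majority vote in each coordinate. The excess risk of a coordinate is at most twice the expected error of its estimated marginal probability, which gives the bound $\varepsilon/2+1/\sqrt M$. ∎

### C. Planar Label Graphs

If accuracy is measured per label, the guarantee also covers some graphs of unbounded treewidth.

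**Corollary 3.** *Fix $B,\varepsilon>0$. Let $\Theta$ be a CorrLog model with an unknown planar label graph and $\|\Theta\|\le Bm$. For any $P$ with features in the unit ball, Algorithm 1 with a suitable constant $k$ achieves $\mathcal R(\bar p)\le\mathcal R(\Theta)+\varepsilon m$ with probability at least $1-\delta$. It runs in polynomial time and uses a number of examples polynomial in $\log m$ and $\log(1/\delta)$.*

*Proof.* We use Baker's layering [27]. Let $t=\lceil4B/\varepsilon\rceil$, and divide each component of the graph into breadth-first layers. Group the edges between consecutive layers by the layer index modulo $t$. Deleting one group leaves components that span at most $t$ layers. Each is a subgraph of a planar graph of radius at most $t$, and so has treewidth at most $3t+1$ [28].

Some group has total weight $\sum|\alpha_{ij}|\le Bm/t$. Deleting it changes every log probability by at most $2Bm/t\le\varepsilon m/2$. Apply Theorem 2 to the resulting model, with $k=3t+1$. ∎

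## VII. Conclusion

For every fixed $k$, a polynomial-time learner can match the average log loss of the best correlated logistic model of treewidth $k$ on arbitrary data with bounded features, up to an error that vanishes with the sample size and is linear in the size of the weights. The same holds for binary Markov networks with unrestricted weights. The NP-hardness of selecting the best graph therefore does not prevent predicting as well as that graph. The algorithm returns no label graph, and the degree of its polynomial running time is large. A practical message passing implementation, and the best rate attainable efficiently without features, remain open.
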